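\documentclass[preprint,amsmath,amssymb,prl]{revtex4}
\begin{document}
\title{Detrending Moving Average variance: \\
the scaling law from the parallel axis identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fractional Brownian motion with Hurst exponent $H$, the mean of
the Detrending Moving Average (DMA) variance grows with the window $n$
as $C_Hn^{2H}$. Arianos and Carbone obtained this law, with an explicit
$C_H$, for any position of the reference point in the window. Here it
is proved by writing the parallel axis identity in one window and
subtracting half of its own average. The argument uses no covariance
function, spectrum or double integral. It holds for every length of
the series, and it shows that $\langle\sigma^2_{DMA}\rangle/n^{2H}$
differs from $C_H$ by at most $4/(n+1)$.
\end{abstract}

\maketitle

\section{Introduction}

Records as unlike as river levels, DNA sequences and asset prices are
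often modelled by random paths whose mean square displacement over a
lag $t$ grows as $t^{2H}$. The Hurst exponent $H$ is estimated by
measuring a fluctuation at many scales. Rescaled range analysis
\cite{Hurst} and Detrended Fluctuation Analysis (DFA) \cite{Peng} do
this box by box, whereas the Detrending Moving Average (DMA) method
\cite{Alessio} compares the path with its mean over a sliding window.

Arianos and Carbone \cite{AC} derived the law
$\sigma^2_{DMA}\sim C_Hn^{2H}$ on which the method rests. They expand
the variance into three sums, each of order $N^{2H+1}$ for a series of
length $N$, and replace them by integrals whose leading parts cancel.
Their later work on cross-correlations \cite{AC2} inserts the
covariance into four terms and reduces the problem to two single
integrals and a double one. The DMA variance has also been studied
through its frequency response \cite{CK}, through the autocovariance of
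the increments \cite{HKK} and as a Gaussian quadratic form
\cite{Sikora}. L{\o}vsletten \cite{Lovsletten} treated the DFA by means
of the variogram.

The shortest earlier route known to us comes from geostatistics. The
mean square difference between a point value and a window average is
Matheron's extension variance \cite{Matheron}. One expands the square
as a double sum, converts the covariances into variograms, passes to
the continuum and evaluates a single and a double integral.

In this work those steps are replaced by one linear equation, which is
solved by averaging it. The only analytic input is the comparison of
$\sum k^s$ with $\int u^s\,du$. The ingredients are classical. The
equation is the parallel axis identity of Huygens and Steiner. Averaging
it over the reference point goes back to Lagrange's theorem on the
centre of mass and underlies the double centring of distance matrices
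\cite{Gower}. The exact solution agrees with Matheron's formula. Our
contribution is the short derivation of the DMA law from these
ingredients, with a uniform error bound.

\section{METHOD}

Let $0<H<1$ and let $y$ be a fractional Brownian motion \cite{MVN},
that is, a centred Gaussian process with $y(0)=0$ and
\begin{equation}
\label{msd}
\big\langle[y(j)-y(k)]^2\big\rangle=|j-k|^{2H},
\end{equation}
where $\langle\cdot\rangle$ denotes the expectation. The series consists
of $y(0),\dots,y(N)$. Choose a window $1\le n\le N$ and a parameter
$\theta\in[0,1]$ with $n\theta$ an integer. The moving average and the
DMA variance are
\begin{subequations}
\label{DMA}
\begin{align}
\tilde y_n(i)&=\frac{1}{n+1}\sum_{k=-n\theta}^{n(1-\theta)}y(i-k),
\label{MA}\\
\sigma^2_{DMA}&=\frac{1}{N-n+1}\sum_{i=n(1-\theta)}^{N-n\theta}
\big[y(i)-\tilde y_n(i)\big]^2 .
\label{var}
\end{align}
\end{subequations}
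The values $\theta=0$, $1/2$ and $1$ give the backward, centred and
forward averages. The ranges of summation are those of Ref.~\cite{AC},
and each sum is divided by its number of terms. The divisors printed in
Ref.~\cite{AC} are $n$ and $N-n$; we deal with them after the proof.

The law of Ref.~\cite{AC} concerns $\langle\sigma^2_{DMA}\rangle$, since
$y^2(i)$ is replaced there by its mean $i^{2H}$. We prove it in this
form first, and later extend it to a single path.

\section{DERIVATION OF THE SCALING LAW}

We show that, for all $H$, $\theta$, $n$ and $N$ as above,
\begin{equation}
\label{law}
\left|\frac{\langle\sigma^2_{DMA}\rangle}{n^{2H}}-C_H\right|
\le\frac{4}{n+1},
\end{equation}
where \cite{misprint}
\begin{equation}
\label{CH}
C_H=\frac{\theta^{2H+1}+(1-\theta)^{2H+1}}{2H+1}
-\frac{1}{2(H+1)(2H+1)} .
\end{equation}

Put $\epsilon=1/(n+1)$, and let $A=B\pm\delta$ mean $|A-B|\le\delta$.
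For $s>0$ and $p=0,\dots,n$,
\begin{equation}
\label{power}
\frac{1}{n+1}\sum_{k=0}^{p}\Big(\frac kn\Big)^{s}
=\frac{(p/n)^{s+1}}{s+1}\pm\epsilon .
\end{equation}
Indeed, as $u^s$ is increasing, the sum equals $nI+\delta$ with
$I=\int_0^{p/n}u^s\,du$ and $I,\delta\in[0,1]$, so the error is
$(\delta-I)\epsilon$.

Fix $i$ and call the values in its window $x_q=y(i+n\theta-q)$,
$q=0,\dots,n$. Their mean is $\bar x=\tilde y_n(i)$, and
$y(i)=x_{n\theta}$. Set
\[
v_p=\big\langle(x_p-\bar x)^2\big\rangle,\qquad
\bar v=\frac{1}{n+1}\sum_{p=0}^n v_p .
\]
The quantity to be found is $v_{n\theta}$.

Square $x_q-x_p=(x_q-\bar x)-(x_p-\bar x)$ and average over $q$. The
cross term drops out because $\sum_q(x_q-\bar x)=0$; this is the
parallel axis identity. Taking expectations and using Eq.~(\ref{msd}),
\begin{equation}
\label{axis}
v_p+\bar v=\frac{1}{n+1}\sum_{q=0}^{n}|q-p|^{2H}.
\end{equation}
Equation~(\ref{power}) with $s=2H$, applied on each side of $p$, turns
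this into
\begin{equation}
\label{one}
\frac{v_p+\bar v}{n^{2H}}
=\frac{(p/n)^{2H+1}+(1-p/n)^{2H+1}}{2H+1}\pm2\epsilon .
\end{equation}
Now average Eq.~(\ref{one}) over $p=0,\dots,n$, using
Eq.~(\ref{power}) with $s=2H+1$:
\begin{equation}
\label{two}
\frac{2\bar v}{n^{2H}}=\frac{2}{(2H+1)(2H+2)}\pm4\epsilon .
\end{equation}
Subtracting half of Eq.~(\ref{two}) from Eq.~(\ref{one}) at $p=n\theta$
gives $v_{n\theta}/n^{2H}=C_H\pm4\epsilon$. This holds for every term
of the average (\ref{var}), so Eq.~(\ref{law}) is proved.
\hfill$\square$

\vskip 0.5cm
The constant is positive, since convexity gives
$\theta^{2H+1}+(1-\theta)^{2H+1}\ge4^{-H}$ and $4^H\le1+3H<2H+2$. Hence
$\langle\sigma^2_{DMA}\rangle\sim C_Hn^{2H}$ as $n\to\infty$, uniformly
in $N$ and $\theta$. If $n\theta$ has to be rounded to an integer, $C_H$
changes by at most $1/n$, because $|\partial C_H/\partial\theta|\le1$.
The usual special cases are:
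\begin{itemize}
\item backward or forward average ($\theta=0$ or $1$):
\begin{equation}
C_H=\frac{1}{2(H+1)}\,;
\end{equation}
\item centred average ($\theta=1/2$):
\begin{equation}
C_H=\frac{1}{2(H+1)}-\frac{1-2^{-2H}}{2H+1}\,.
\end{equation}
\end{itemize}
If the right side of Eq.~(\ref{msd}) carries a factor $D_H$, the result
applied to $y/\sqrt{D_H}$ gives
$\langle\sigma^2_{DMA}\rangle\sim D_HC_Hn^{2H}$. Only Eq.~(\ref{msd})
was used, so the process need not be Gaussian or self-similar.

\section{RESULTS AND DISCUSSION}

The proof above is complete. This section collects some complements, on
which it does not depend. We write $r(i)=y(i)-\tilde y_n(i)$ and
$M=N-n+1$. As $r(i)$ is an average of increments of lag at most $n$, we
have $\langle r(i)^2\rangle\le n^{2H}$.

\emph{An exact check.} For $H=1/2$, Eq.~(\ref{axis}) and its average
give $\bar v=n(n+2)/[6(n+1)]$ and
\[
v_0=\frac{n(2n+1)}{6(n+1)},\qquad
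v_{n/2}=\frac{n(n+2)}{12(n+1)}\quad(n\text{ even}),
\]
in agreement with $C_{1/2}=1/3$ and $1/12$. The first value can be
verified directly: for $\theta=0$ the residual is
$(n+1)^{-1}\sum_{k=1}^nk\,\xi_k$, where the $\xi_k$ are independent
steps of unit variance.

\emph{Comparison with the DFA.} The auxiliary quantity $\bar v$ is the
expected variance of the path about its mean in a box of $n+1$ points,
which is the expected DFA-0 variance. Equation~(\ref{two}) therefore
also proves
\begin{equation}
\langle\sigma^2_{DFA\text{-}0}\rangle\sim
\Big(\frac{1}{2H+1}-\frac{1}{2H+2}\Big)n^{2H},
\end{equation}
the result of Raymond and Bassingthwaighte \cite{Raymond} that is quoted
for comparison in Ref.~\cite{AC}. The two terms of Eq.~(\ref{CH}) thus
have a direct meaning. The first is the mean square distance from the
reference point to the points of its window, in units of $n^{2H}$. The
second is the DFA-0 constant.

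\emph{The printed divisors.} Dividing by $N-n$ in Eq.~(\ref{var})
introduces a factor $M/(M-1)$, which tends to $1$ for $N\gg n$. Dividing
the $n+1$ terms of Eq.~(\ref{MA}) by $n$ changes $r$ into
$r-\tilde y_n/n$. Consider the norm
$\|f\|^2=M^{-1}\sum_i\langle f(i)^2\rangle$, with $i$ running as in
Eq.~(\ref{var}). Since $\|\tilde y_n\|\le N^H$, the triangle inequality
gives
\[
\|r-\tilde y_n/n\|=\|r\|\pm N^H/n .
\]
So the law holds for the printed expression too, with the same $C_H$,
when $1\ll n\ll N\ll n^{1+1/H}$.

The upper restriction cannot be dropped. If $N\gg n^{1+1/H}$, then
$\|y\|^2\ge M^{-1}\sum_{j=0}^{M-1}j^{2H}\sim N^{2H}/(2H+1)$, and
\[
\|r-\tilde y_n/n\|\ge\frac{\|y\|-\|r\|}{n}-\|r\|\gg n^H .
\]
To hold for all $N\gg n\gg1$, the law must therefore be read with a true
average, as in Eq.~(\ref{MA}) and in Refs.~\cite{CK,Sikora}. The
calculation of Ref.~\cite{AC} does this implicitly when it replaces the
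window sum by an integral over a length $n$. Windows of $n$ points are
covered by changing $n$ into $n-1$.

\emph{A single path.} For fractional Brownian motion the expectation
can be removed:
\begin{equation}
\label{path}
\sigma^2_{DMA}/n^{2H}\to C_H\quad\text{in mean square, as }
n\to\infty\text{ and }N/n\to\infty .
\end{equation}
By Eq.~(\ref{msd}), the increments over intervals $[a,b]$ and $[c,d]$
with $b<c$ have covariance
\[
\tfrac12\big[(d-a)^{2H}-(d-b)^{2H}-(c-a)^{2H}+(c-b)^{2H}\big]
=H(2H-1)\int_a^b\!\!\int_c^d(t-u)^{2H-2}\,dt\,du .
\]
Let $L\ge1$ be an integer. If $|i-j|\ge(L+1)n$, the windows of $i$ and
$j$ are at least $Ln$ apart, and hence
$|\langle r(i)r(j)\rangle|\le n^2(Ln)^{2H-2}$. For each $i$ there are
fewer than $2(L+1)n$ other values of $j$, counting $j=i$, and for these
$|\langle r(i)r(j)\rangle|\le n^{2H}$ by the Cauchy--Schwarz inequality.
Centred jointly Gaussian variables satisfy
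$\mathrm{Cov}(X^2,Y^2)=2\langle XY\rangle^2$, a fact used for the DMA in
Ref.~\cite{Sikora}. Therefore
\[
\mathrm{Var}\,\frac{\sigma^2_{DMA}}{n^{2H}}
=\frac{2}{M^2n^{4H}}\sum_{i,j}\langle r(i)r(j)\rangle^2
\le\frac{4(L+1)n}{M}+2L^{4H-4}.
\]
Letting $N/n\to\infty$ and then $L\to\infty$ shows that this variance
vanishes. Together with Eq.~(\ref{law}), this proves Eq.~(\ref{path}).

\section{Conclusions}

The scaling law of Arianos and Carbone follows from the parallel axis
identity in a single window and from the average of that identity over
the reference point. The derivation covers all $0<H<1$ and all positions
of the reference point, bounds the error at finite $n$, and yields the
DFA-0 constant at the same time.

\begin{thebibliography}{99}
\bibitem{misprint} This is the constant derived in Eq.~(8) of
Ref.~\cite{AC} and used in its Eqs.~(9) and (10). In Eq.~(3) of that
paper a bracket is misplaced: for $H=1/2$ and $\theta=0$ that formula
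gives $5/12$ in place of $1/3$.
\end{thebibliography}

\end{document}
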